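\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}

\title{A short proof of Hasanov's perturbation bound for the matrix equation
$X+A^*\widehat{X}^{-1}A=Q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_L$ be the greatest positive definite solution of
$X+A^*\widehat{X}^{-1}A=Q$, where $\widehat X=I_m\otimes X$. Hasanov proved
that if $\widehat{X}_L^{-1}A$ and the perturbations of $A$ and $Q$ satisfy two
explicit smallness conditions, then the perturbed equation also has a greatest
positive definite solution. He bounded its distance from $X_L$ in any
normalized unitarily invariant norm. We give a short proof with the same
conditions and the same bound. Existence and maximality both come from one
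elementary matrix inequality. The argument needs no topological fixed point
theorem, no theory of linear matrix equations, and no previous result on
maximal solutions.

\bigskip
\noindent Keywords: Nonlinear matrix equation; Maximal solution; Perturbation
bounds; Contraction.

\smallskip
\noindent AMS Subject Classification: 15A24; 47H10; 47H14
\end{abstract}

\section{Introduction}

This note is concerned with the sensitivity of the matrix equation
\begin{equation}\label{eq}
  X+A^*\widehat{X}^{-1}A=Q .
\end{equation}
Here the unknown $X$ and the coefficient $Q$ are Hermitian positive definite of
order $n$, the matrix $A$ has size $mn\times n$, and
$\widehat X=\mathrm{diag}(X,\ldots,X)$ has $m$ blocks. In terms of the square
blocks $A_1,\ldots,A_m$ of $A$, Eq.~(\ref{eq}) reads
$X+\sum_{i=1}^m A_i^*X^{-1}A_i=Q$.

For $m=1$, solvability was studied by Anderson et al.\ \cite{AMT} and Engwerda
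et al.\ \cite{ERR}, and iterative methods by Guo and Lancaster \cite{GL}.
Perturbation bounds were given by Xu \cite{Xu}, Sun and Xu \cite{SX}, Hasanov
and Ivanov \cite{HI}, and Hasanov \cite{H10}. For general $m$, He and Long
\cite{HL} showed that a maximal positive definite solution exists as soon as
there is a positive definite one. Duan et al.\ \cite{DLL} estimated its
perturbation when $Q=I$, and Hasanov and Hakkaev \cite{HH} analyzed iterations
for computing it.

Hasanov \cite[Theorem 3.2]{H19} extended the bound of \cite{HI} to general $m$.
His proof, the only one we know, obtains a solution of the perturbed equation
in a ball around $X_L$ from Schauder's theorem. Showing that this solution is
maximal then takes four further results:
\begin{itemize}
\item the existence theorem of He and Long;
\item a spectral radius estimate for a sum of Kronecker products
      \cite[(5)]{H19};
\item a solvability and positivity theorem for the linear equation
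      $X-C^*\widehat XC=W$ \cite[Lemma 2.3]{H19};
\item a spectral criterion for maximality \cite[Lemma 2.4]{H19}.
\end{itemize}

We replace Schauder's theorem and all four of these results by the single
inequality (\ref{key}) below. It compares the values of the fixed point map at
two positive definite matrices, \emph{only one of which has to lie in the
ball}. When both lie there, it shows that the map is a contraction. When one is
the resulting fixed point and the other is any positive definite solution, it
shows that the fixed point is maximal.

The theorem, the ball, and the norm estimate that makes the ball invariant are
due to Hasanov \cite{H19}, following \cite{HI}; we rederive that estimate in a
compact form. Passing from an order inequality to a contraction is Blackwell's
device from dynamic programming \cite{B}. For $m=1$, a one-sided estimate like
(\ref{key}), taken at the maximal solution, underlies the convergence rate of
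the fixed point iteration in \cite{GL}. Order and contraction arguments for
related equations also appear in Ran and Reurings \cite{RR}.

Section~\ref{s2} sets up the problem and proves the only lemma.
Section~\ref{s3} proves the bound and deduces its weighted form.
Section~\ref{s4} contains two examples that can be checked by hand, and
Section~\ref{s5} some final comments.

We write $\mathcal H^n$ for the space of Hermitian matrices of order $n$, and
$Y\le Z$ (or $Y<Z$) when $Z-Y$ is positive semidefinite (or definite). Always
$\widehat Z=I_m\otimes Z$. The spectral norm is $\|\cdot\|$. By $\|\cdot\|_U$
we mean a unitarily invariant norm, applied to matrices of different sizes by
padding with zeros and normalized to agree with $\|\cdot\|$ in rank one, as is
implicit in \cite{H19}. Thus
\begin{equation}\label{norm}
  \|M\|\le\|M\|_U=\|M^*\|_U,\qquad \|LMN\|_U\le\|L\|\,\|M\|_U\|N\| .
\end{equation}
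A positive definite solution $X_L$ is called \emph{maximal} if $X\le X_L$ for
every positive definite solution $X$. The introduction of \cite{H19} words this
definition with all Hermitian solutions. Example~\ref{ex2} shows that the
theorem would be false if indefinite solutions were admitted.

\section{Statement of the problem and preliminaries}\label{s2}

Let Eq.~(\ref{eq}) have the maximal solution $X_L$, and let
$\tilde A=A+\Delta A$ and $\tilde Q=Q+\Delta Q$ with $\Delta Q\in\mathcal H^n$.
We ask when the perturbed equation
\begin{equation}\label{eqp}
  Y+\tilde A^*\widehat{Y}^{-1}\tilde A=\tilde Q
\end{equation}
has a maximal solution $\tilde X_L$, and how large
$\Delta X_L=\tilde X_L-X_L$ can be. The positive definite solutions of
Eq.~(\ref{eqp}) are the fixed points of the Hermitian-valued map
\[
  F(Y)=\tilde Q-\tilde A^*\widehat Y^{-1}\tilde A,\qquad Y>0 .
\]

\begin{lem}\label{lem}
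Let $\mathcal B$ be a nonempty closed subset of $\mathcal H^n$ consisting of
positive definite matrices. Suppose that $F(\mathcal B)\subset\mathcal B$ and
that $\|\widehat Z^{-1}\tilde A\|\le\gamma<1$ for all $Z\in\mathcal B$. Then
Eq.~(\ref{eqp}) has a maximal positive definite solution, and it lies in
$\mathcal B$.
\end{lem}

\begin{proof}
Let $Z\in\mathcal B$, $s\ge0$ and $0<Y\le Z+sI$. Inversion reverses order, and
$(z+s)^{-1}\ge z^{-1}-sz^{-2}$ for each eigenvalue $z$ of $Z$. Hence
$Y^{-1}\ge(Z+sI)^{-1}\ge Z^{-1}-sZ^{-2}$. Since
$\tilde A^*\widehat Z^{-2}\tilde A\le\gamma^2I$, we obtain
\begin{equation}\label{key}
  0<Y\le Z+sI\quad\Longrightarrow\quad F(Y)\le F(Z)+\gamma^2sI .
\end{equation}

For $Y,Z\in\mathcal B$, use (\ref{key}) with $s=\|Y-Z\|$, and again with $Y$
and $Z$ exchanged. This gives $\|F(Y)-F(Z)\|\le\gamma^2\|Y-Z\|$. By the
contraction principle, $F$ has a fixed point $Z\in\mathcal B$.

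Now let $Y>0$ be any fixed point of $F$, and let $s$ be the least nonnegative
number with $Y\le Z+sI$. By (\ref{key}), $Y\le Z+\gamma^2sI$, so
$s\le\gamma^2s$. Therefore $s=0$, that is, $Y\le Z$.
\end{proof}

\section{Perturbation bounds}\label{s3}

Let $\theta_U(m)\ge1$ be the supremum of $\|\widehat Z\|_U/\|Z\|_U$ over the
nonzero $n\times n$ matrices $Z$. In \cite{H19} the symbol denotes the quotient
itself, which is constantly $1$ for the spectral norm and $\sqrt m$ for the
Frobenius norm. When the quotient depends on $Z$, the estimate there also
requires the supremum. Put
\begin{gather*}
  C=\widehat X_L^{-1}A,\qquad \alpha=\|C\|,\qquad
  K_U=\min\{\theta_U(m)\alpha,\ \|C\|_U\},\qquad \kappa=K_U\alpha,\\
  \beta=\|X_L^{-1}\|,\qquad a=\|\Delta A\|_U,\qquad q=\|\Delta Q\|_U .
\end{gather*}
By (\ref{norm}) we have $K_U\ge\alpha$, and $\|\widehat HC\|_U$ is bounded by
both $\|\widehat H\|_U\|C\|$ and $\|H\|\,\|C\|_U$. Therefore
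\begin{equation}\label{K}
  \alpha\le\sqrt\kappa,\qquad
  \|\widehat HC\|_U\le K_U\|H\|_U\quad(H\in\mathcal H^n).
\end{equation}

\begin{thm}[{Hasanov \cite[Theorem 3.2]{H19}}]\label{main}
Let $X_L$ be the maximal positive definite solution of Eq.~(\ref{eq}), and set
$b=1-\kappa+\beta q$ and $c=q+2\alpha a+\beta a^2$. Assume that
\begin{equation}\label{hyp}
  \kappa<1\qquad\text{and}\qquad 2a+q<\frac{(1-\sqrt\kappa)^2}{\beta}.
\end{equation}
Then $D=b^2-4\beta c>0$, Eq.~(\ref{eqp}) has a maximal positive definite
solution $\tilde X_L$, and
\[
  \|\Delta X_L\|_U\le S:=\frac{b-\sqrt D}{2\beta}.
\]
\end{thm}

\begin{proof}
The second condition in (\ref{hyp}) says that $2-b>2(\sqrt\kappa+\beta a)$.
Since $\alpha\le\sqrt\kappa$, it follows that
\begin{gather*}
  D=(2-b)^2-4(\kappa+2\alpha\beta a+\beta^2a^2)
   \ge(2-b)^2-4(\sqrt\kappa+\beta a)^2>0,\\
  t:=1-\beta S=\tfrac12\big(2-b+\sqrt D\,\big)>\alpha+\beta a .
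\end{gather*}
Also $S\ge0$, because $b>0$ and $c\ge0$. We apply Lemma~\ref{lem} to the ball
\[
  \mathcal B=\{X_L+H:\ H\in\mathcal H^n,\ \|H\|_U\le S\}.
\]

Let $Z=X_L+H\in\mathcal B$. Then $Z\ge(\beta^{-1}-S)I=(t/\beta)I>0$. In the
product $Z^{-1}=(I+X_L^{-1}H)^{-1}X_L^{-1}$ the first factor has spectral norm
at most $1/t$. So, with $T=\widehat Z^{-1}A$,
\[
  \|Z^{-1}\|\le\frac\beta t,\qquad \|T\|\le\frac\alpha t,\qquad
  \|\widehat Z^{-1}\tilde A\|\le\gamma:=\frac{\alpha+\beta a}{t}<1 .
\]
From Eq.~(\ref{eq}) and $X_L^{-1}-Z^{-1}=Z^{-1}HX_L^{-1}$ we get
\[
  F(Z)-X_L=\Delta Q+T^*\widehat HC-T^*\Delta A-(\Delta A)^*T
           -(\Delta A)^*\widehat Z^{-1}\Delta A .
\]
Hence, by (\ref{norm}) and (\ref{K}),
\[
  \|F(Z)-X_L\|_U\le q+\frac{\kappa S+2\alpha a+\beta a^2}{1-\beta S}=S ,
\]
the equality being a rearrangement of $\beta S^2-bS+c=0$. Thus
$F(\mathcal B)\subset\mathcal B$, and Lemma~\ref{lem} completes the proof.
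\end{proof}

\begin{rem}
The proof uses only that $X_L$ is a positive definite solution of
Eq.~(\ref{eq}) satisfying (\ref{hyp}). Its maximality follows on taking
$\Delta A=0$ and $\Delta Q=0$. The assumption $\tilde Q>0$ made in \cite{H19}
is also automatic, since $\tilde Q\ge\tilde X_L>0$.
\end{rem}

The weighted bound, which may apply even when $\alpha\ge1$, needs only a change
of variable.

\begin{thm}[{Hasanov \cite[Theorem 3.5]{H19}}]\label{weighted}
Let $X_L$ be the maximal positive definite solution of Eq.~(\ref{eq}), and let
$P>0$. Form the quantities of Theorem~\ref{main} with $C$, $X_L^{-1}$,
$\Delta A$, $\Delta Q$ replaced by
\[
  \widehat PCP^{-1},\qquad PX_L^{-1}P,\qquad
  \widehat P^{-1}\Delta A\,P^{-1},\qquad P^{-1}\Delta Q\,P^{-1},
\]
respectively, and mark them with the subscript $P$. If they satisfy
(\ref{hyp}), then $D_P>0$, Eq.~(\ref{eqp}) has a maximal positive definite
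solution, and $\|\Delta X_L\|_U\le\|P\|^2S_P$.
\end{thm}

\begin{proof}
The map $X\mapsto P^{-1}XP^{-1}$ is an order isomorphism. It carries the
positive definite solutions of Eq.~(\ref{eq}) onto those of the equation with
coefficients $\widehat P^{-1}AP^{-1}$ and $P^{-1}QP^{-1}$, and acts in the same
way on Eq.~(\ref{eqp}). Theorem~\ref{main} for the transformed equations shows
that $D_P>0$, that $\tilde X_L$ exists, and that
$\|P^{-1}\Delta X_LP^{-1}\|_U\le S_P$. Now use (\ref{norm}).
\end{proof}

\section{Numerical examples}\label{s4}

We use the spectral norm, and all the numbers below are exact. The first
example shows that the bound can be attained.

\begin{exam}\label{ex1}
Let $n=1$, $m=2$, $A=(0.3,\ 0.4)^T$ and $Q=1.25$. Then $X_L=1$, $\alpha=0.5$,
$\kappa=0.25$ and $\beta=1$. Take $\Delta A=0.08A$ and $\Delta Q=-0.026$.
Condition (\ref{hyp}) holds, since $2a+q=0.106<0.25$. We find $b=0.776$,
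$c=0.0676$, $\sqrt D=0.576$ and $S=0.1$. The perturbed equation
$y+0.2916/y=1.224$ has the roots $0.9$ and $0.324$, so $\|\Delta X_L\|=S$.
\end{exam}

The second example shows why maximality must refer to positive definite
solutions.

\begin{exam}\label{ex2}
Let $n=3$, $m=2$, $A=0$ and $Q=\tilde Q=I$, so that $X_L=I$. Let
$\tilde A=\Delta A$ have the blocks
\[
  \tilde A_1=\begin{pmatrix}0.3&0&0\\0&0&0.3\\0&0&0\end{pmatrix},\qquad
  \tilde A_2=\begin{pmatrix}0&0.4&0\\0&0&0\\0&0&0\end{pmatrix}.
\]
Here $\kappa=q=0$, $\beta=1$ and $a=0.4$, so (\ref{hyp}) holds. For
$Y=\mathrm{diag}(y_1,y_2,y_3)$, Eq.~(\ref{eqp}) becomes
\[
  y_1+\frac{0.09}{y_1}=1,\qquad y_2+\frac{0.16}{y_1}=1,\qquad
  y_3+\frac{0.09}{y_2}=1,
\]
and $Y=\mathrm{diag}(0.1,\,-0.6,\,1.15)$ is a solution. A solution dominating
all Hermitian solutions would dominate $\tilde X_L$. It would then be positive
definite, and hence at most $\tilde Q=I$. It would also dominate $Y$, which is
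impossible because $y_3>1$.
\end{exam}

\section{Concluding remarks}\label{s5}

In \cite{H19} the inequality $\|\widehat Z^{-1}\tilde A\|<1$ is checked at one
point, the solution supplied by Schauder's theorem, and is then passed to a
spectral criterion. The simplification comes from using it on the whole ball,
in the one-sided form (\ref{key}). This also makes the proof constructive.
Under (\ref{hyp}), the iteration $X_0=X_L$, $X_{k+1}=F(X_k)$ stays in
$\mathcal B$, and the contraction estimate gives
\[
  \|X_k-\tilde X_L\|\le\gamma^{2k}S,\qquad
  \gamma=\frac{\alpha+\beta a}{1-\beta S}<1 .
\]

\end{document}
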